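# A Lower Bound for Asynchronous Dual Decomposition with Static Allocation and Random Solution Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the benefit that asynchronous computing can bring to dual decomposition of two-stage stochastic mixed-integer programs. In our model, $N$ scenarios are allocated statically to $P$ workers, the subproblems are black boxes, solution times are independent and identically distributed, and solves cannot be interrupted. We consider normalized instances with $n$ first-stage variables and an accuracy $\epsilon\le(8nN)^{-5}$. Every algorithm that always returns $\epsilon$-optimal multipliers, randomized or not, needs worst-case expected time $\Omega(M\log(1/\epsilon)/\log P)$. Here $M$ is the expected time until every worker has completed about $\log_2P$ solves. For $n=1$ we match this bound for every distribution with finite mean. However severe the load imbalance, the best asynchronous algorithm beats the best synchronous one by a factor of at most $O(\log P)$ when $n=1$, and at most $O(n^4\log(nN)\log P)$ in general.

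**Key words.** dual decomposition, asynchronous computing, load imbalance, oracle complexity, lower bounds

**AMS subject classifications.** 49M27, 68Q17, 68W10, 90C15, 90C60

## 1. Introduction

We study the time needed to solve the Lagrangian dual [2] of a two-stage stochastic mixed-integer program with $N$ equally likely scenarios,

$$\min\Big\{\frac1N\sum_{j=1}^NQ_j(x_j):x_1=\dots=x_N\Big\},\qquad Q_j(x):=\min_y\{c^Tx+q_j^Ty:(x,y)\in G_j\}.\tag{1}$$

Each $G_j$ is a nonempty compact mixed-integer linear set, and $x\in\mathbb R^n$. Relaxing the equality constraints gives

$$z_{LD}:=\max\Big\{D(\lambda):=\frac1N\sum_{j=1}^ND_j(\lambda_j):\sum_{j=1}^N\lambda_j=0\Big\},\qquad D_j(\lambda_j):=\min_x\{Q_j(x)-\lambda_j^Tx\}.\tag{2}$$

An instance is *normalized* if $x\in[-1,1]^n$ on every $G_j$ and (2) has a maximizer with all $\lambda_j^*\in[-1,1]^n$. A feasible $\lambda$ is *$\epsilon$-optimal* if $D(\lambda)\ge z_{LD}-\epsilon$.

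The scenarios are divided among $P\ge2$ workers, with worker $\pi$ holding a fixed nonempty set $J_\pi$. In one *call*, the worker receives a vector $\lambda_j$ for each $j\in J_\pi$. It returns $D_j(\lambda_j)$ and a minimizer $x$, selected by a fixed rule that is part of the instance. The $r$th call to worker $\pi$ takes time $\tau_{\pi,r}>0$ and cannot be interrupted. These durations are independent copies of a random variable $\tau$ with finite mean $\mu$, and they do not depend on the instance. Computation and communication by the master are free.

An *asynchronous algorithm* may start any call on an idle worker at any time. It may use all replies received, the clock, the law of $\tau$, and private randomness. It must stop with an $\epsilon$-optimal $\lambda$ with probability one. A *synchronous algorithm* works in rounds: it sends one feasible $\lambda$ to all workers and waits for all replies. We write $T_{\rm async}$ and $T_{\rm sync}$ for the best expected running times in the two classes, in the worst case over normalized instances. We also define

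$$M_k:=\mathbb E\max_{\pi\le P}\sum_{r=1}^k\tau_{\pi,r},\qquad \ell:=\lceil\log_2(2P)\rceil,\qquad L:=\log_2(1/\epsilon).\tag{3}$$

**Throughout, $0<\epsilon\le(8nN)^{-5}$.** Implied constants are absolute unless we say otherwise.

Kim, Petra, and Zavala [11] proposed an asynchronous bundle-trust-region method for (2), building on the work of Linderoth and Wright [12] for the L-shaped method. They proved convergence and observed shorter running times than with the synchronous method, with static allocation outperforming dynamic allocation. Their static method belongs to our model once it has a stopping test that guarantees $\epsilon$-optimality. They measure imbalance through the ratio of the largest to the mean solution time, whose counterpart here is $M_1/\mu$. This ratio can be polynomial in $P$ under the heavy tails seen in combinatorial search [5]. We ask how much of it any asynchronous algorithm can remove.

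Asynchronous level bundle methods are analyzed in [9]. Hannah and Yin [7] showed that asynchrony can gain a factor of order $\log P$ for certain fixed-point iterations under random delays. Lower bounds for parallel optimization usually count rounds of queries to one function [1, 13], or treat delays and unequal speeds in very high dimension [16, 17].

For (2), the classical one-dimensional argument [14] shows that a scenario may need $\Omega(L)$ solves. This gives a time of order $M_{\lceil L\rceil}$, which is asymptotic to $\mu L$ as $\epsilon\to0$. It thus leaves open that asynchrony averages the imbalance away completely. We know of no earlier bound that rules this out.

We prove that

$$T_{\rm async}=\Omega(LM_\ell/\ell)\quad\text{and}\quad T_{\rm sync}=O\big(n^4\log(nN)\,LM_1\big)\qquad\text{for all }n,\tag{4}$$

$$T_{\rm async}=\Theta(LM_\ell/\ell)\quad\text{and}\quad T_{\rm sync}=\Theta(LM_1)\qquad\text{for }n=1.\tag{5}$$

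In other words, every algorithm pays as if all workers met at a barrier once every $O(\log P)$ solves. Since $M_\ell\ge M_1$, the gain from asynchrony is at most polylogarithmic in $N$ for fixed $n$. This comparison is informative when $P$ is large relative to $n$. It does not limit the gains in the experiments of [11], where $n$ is much larger than $N$.

Section 2 proves the lower bound. Section 3 gives the synchronous algorithm in (4). Section 4 gives the matching algorithm for $n=1$ and evaluates the bounds for specific distributions. Section 5 lists open questions.

## 2. A Lower Bound

Our instances combine the nested convex functions of Nemirovski and Yudin [14] with pointer chasing, in the spirit of [15]. Each scenario hides a word at every node of a tree. The relevant child of a node is determined by the sum of the words of all scenarios at that node. A worker that runs ahead of the slowest one therefore does not know where to continue.

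### 2.1. Problem Instances

It suffices to treat $n=1$, since further variables can be fixed at zero. Every convex, piecewise linear, 1-Lipschitz function $g_j$ equals $-D_j$ for a scenario with linear recourse: take $Q_j$ to be the conjugate of $g_j$. We let the worker return the right derivative of $g_j$ as its minimizer. We number the scenarios so that $j\in J_j$ for $j\le P$.

Fix positive integers $h$ and $m$, and put

$$K:=P4^h,\qquad W:=2K+1,\qquad\rho:=4^{-h}/W.$$

A *key* is an integer in $[-K,K]$. A *word* is a sequence $\omega\in\{-1,1\}^h$ of signs. Its value $[\omega]:=\sum_{l=1}^h4^{h-l}\omega_l$ determines it and satisfies $|[\omega]|<4^h$.

Let $\mathcal V$ be the set of convex piecewise linear functions with $g(w)=|w|$ for $|w|\ge1$. These functions are nonnegative and 1-Lipschitz. The two operations

$$(B_sg)(w):=\max\Big\{|w|,\ \frac12+\frac{g(4w-s)}{16}\Big\}\quad(s=\pm1),\qquad C\big((g_i)_i\big)(w):=\frac1{W^2}\sum_{i=-K}^Kg_i(Ww-2i)$$

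preserve $\mathcal V$. Directly from the definitions,

$$(B_sg)(w)=\tfrac12+\tfrac1{16}g(4w-s)\qquad\text{if }4w-s\in[-1,1),\tag{6}$$

$$C\big((g_i)_i\big)(w)=\text{const}+\tfrac{2i}Ww+\tfrac1{W^2}g_i(Ww-2i)\qquad\text{if }Ww-2i\in[-1,1).\tag{7}$$

The constant in (7) depends only on $i$ and $W$. Outside the interval in (6), the value and right derivative of $B_sg$ do not depend on $g$.

For each $j<P$ and each sequence $\mathbf i$ of fewer than $m$ keys, choose a word $\omega_{j,\mathbf i}$. Set $g_{j,\mathbf i}:=|\cdot|$ when $\mathbf i$ has length $m$. For shorter $\mathbf i$, with $\omega=\omega_{j,\mathbf i}$, set

$$g_{j,\mathbf i}:=B_{\omega_1}\cdots B_{\omega_h}C\big((g_{j,(\mathbf i,i)})_i\big).$$

With $\kappa:=(W-2P+2)/(2P)>0$, the instance is given by

$$g_j(\lambda):=\begin{cases}P^{-1}g_{j,\emptyset}(P\lambda),&j<P,\\ \max\{\lambda x-\kappa x^2/2:x\in\rho^m\mathbb Z\cap[-1,1]\},&j=P,\\ |\lambda|,&j>P.\end{cases}$$

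We define the *true words* $\omega_j^e$ and *true keys* $i_e$ recursively by

$$\omega_j^e:=\omega_{j,(i_1,\dots,i_{e-1})},\qquad i_e:=-\sum_{j<P}[\omega_j^e],\qquad e=1,\dots,m.\tag{8}$$

Every alternating string of words and keys has a *window*. This is the set of $\lambda$ for which $w=P\lambda$ remains in $[-1,1)$ under the successive substitutions $w\mapsto4w-s$ for signs and $w\mapsto Ww-2i$ for keys. Distinct strings of equal length have disjoint windows. The *true window* of scenario $j<P$ is that of $(\omega_j^1,i_1,\dots,\omega_j^m,i_m)$.

LEMMA 2.1. *The instance is normalized. If $\rho^{2m}>\epsilon N^2$, then every $\epsilon$-optimal $\lambda$ has $\lambda_j$ in the true window for all $j<P$.*

*Proof.* Define

$$x^*:=\sum_{e=1}^m2i_e\rho^e,\qquad\lambda_j^*:=\frac1P\sum_{e=1}^m\rho^e\big(W[\omega_j^e]+2i_e\big)\quad(j<P).$$

By (6) and (7), the true window has center $\lambda_j^*$ and half-width $\rho^m/P$, and on it

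$$g_j(\lambda)-g_j(\lambda_j^*)-x^*(\lambda-\lambda_j^*)=\rho^m|\lambda-\lambda_j^*|.\tag{9}$$

Thus $x^*\in\partial g_j(\lambda_j^*)$, $|x^*|\le1$, and $|\lambda_j^*|\le1/P$.

By (8), $\sum_{j<P}\lambda_j^*=-\kappa x^*$. Put $\lambda_P^*:=\kappa x^*$ and $\lambda_j^*:=0$ for $j>P$. Then $\lambda^*$ is feasible and has entries in $[-1,1]$. Since $x^*\in\rho^m\mathbb Z$, we have $x^*\in\partial g_j(\lambda_j^*)$ for $j\ge P$ as well.

For feasible $\lambda$, the quantity $N(D(\lambda^*)-D(\lambda))$ is the sum over all $j$ of the left side of (9) at $\lambda_j$. Every term is nonnegative, so $\lambda^*$ is optimal. If $\lambda_j$ is outside its true window, convexity makes its term at least $\rho^{2m}/P>N\epsilon$. ∎

### 2.2. Complexity Analysis

Assume that $\rho^{2m}>\epsilon N^2$, and draw all words independently and uniformly. There are finitely many instances. By conditioning on its private randomness, we may take the algorithm to be deterministic. Let $T$ be its stopping time.

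A reply for scenario $j<P$ can be computed by descending through the definition of $g_j$. At $B_s$ we *read* the sign $s$, and we continue only if $4w-s\in[-1,1)$. At $C$ we continue with the unique key given by (7). The signs read determine the reply, and we count them as read when the call ends.

A call *addresses* a key sequence if its multiplier lies in the window of some string with those keys. A multiplier addresses at most one sequence of each length, and this sequence does not depend on the instance. To read any sign of $\omega_{j,\mathbf i}$, a call must address $\mathbf i$ and read all preceding words on that path in full.

We use two consequences of this description.

* **(R1)** Given all durations, any fixed collection of words, and the signs read so far, the remaining signs are independent and uniform.
* **(R2)** A call passes a previously unread sign with conditional probability at most $1/2$. Given the durations, the past, and all other words, it therefore reads at most two new signs of a given word in expectation.

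LEMMA 2.2. *Almost surely, all signs of all true words have been read by time $T$.*

*Proof.* For almost all durations, the algorithm is correct on every instance. Flipping an unread sign of $\omega_j^e$ does not change the run. It replaces the true window of scenario $j$ by a disjoint one, which contradicts Lemma 2.1. ∎

Let $t_0:=0$. Let $t_e$ be the first time by which at least $h/2$ signs of $\omega_j^e$ have been read for every $j<P$. Then $t_0\le t_1\le\dots\le t_m\le T$.

Call scenario $j<P$ *fresh at level $e$* if none of its calls started strictly before $t_{e-1}$ addresses $(i_1,\dots,i_{e-1})$. Let $\mathcal F_e$ be the set of these scenarios. In particular, $|\mathcal F_1|=P-1$. We first show that the algorithm has to wait for the slowest fresh scenario.

LEMMA 2.3. *With $k:=\lceil h/8\rceil$, we have $\mathbb E(t_e-t_{e-1})\ge M_k\,\mathbb E|\mathcal F_e|/(2P)$.*

*Proof.* Let $n_\pi$ count the calls that worker $\pi$ starts strictly before $t_{e-1}$, and put $S_j:=\sum_{r=1}^k\tau_{j,n_j+r}$. Whether $\mathcal F_e$ and $(n_\pi)$ take given values is decided by the words and the durations $\tau_{\pi,r}$ with $r\le n_\pi$. Conditionally on these values, the $S_j$ are thus independent sums of $k$ copies of $\tau$.

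The expected maximum of $f$ such sums is at least $fM_k/P$, because a random $f$-element subset of $P$ sums contains a largest one with probability at least $f/P$. Let $j^*$ be the first maximizer of $S_j$ in $\mathcal F_e$, with $S_{j^*}:=0$ if $\mathcal F_e$ is empty. Then

$$\mathbb ES_{j^*}\ge M_k\,\mathbb E|\mathcal F_e|/P.$$

Now fix $j$, all durations, and all words except $\omega_j^e$. The index of that word is determined by words at earlier levels. If $j$ is fresh for one value of $\omega_j^e$, then the run up to $t_{e-1}$ does not involve this word. Hence the event $j^*=j$, and the value of $S_j$ on that event, do not depend on it.

On this event, the next $k-1$ calls of worker $j$ read at most $2(k-1)<h/4$ signs of $\omega_j^e$ in expectation, by (R2). By Markov's inequality, they read fewer than $h/2$ with probability at least $1/2$. In that case $t_e\ge t_{e-1}+S_j$. Summing over $j$ gives $\mathbb E(t_e-t_{e-1})\ge\frac12\mathbb ES_{j^*}$. ∎

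A worker may make many speculative calls while it waits for the others. The next lemma shows that these calls rarely help.

LEMMA 2.4. *Let $h=8\ell$, and suppose that $\mathbb ET\le mM_\ell$. Then each scenario $j<P$ is fresh at $m/2$ or more levels in expectation.*

*Proof.* Put $\delta:=2^{-h/2}=16^{-\ell}$. Consider the $r$th call of worker $j$, and let $s$ be its starting time. For $1\le e<m$, define the indicators

$$X_e:=\mathbf 1[s<t_e\text{ and the call addresses }(i_1,\dots,i_e)],$$
$$Y_e:=\mathbf 1[s<t_e\text{ and the call addresses }(i_1,\dots,i_{e-1})].$$

Both are zero if the call is never made, and we set $X_0:=0$.

Condition on the durations, the signs read by time $s$, and all words indexed by sequences of length less than $e-1$. This determines the multiplier of the call and the value of $Y_e$. If $Y_e=1$, then some true word at level $e$ has more than $h/2$ unread signs. By (8), $i_e$ is an injective function of that word when the others are fixed. Hence (R1) gives $\mathbb EX_e\le\delta\,\mathbb EY_e$.

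We also have $Y_e\le\mathbf 1[t_{e-1}\le s<t_e]+X_{e-1}$. Summing over $e$ gives

$$\sum_e\mathbb EX_e\le\frac{\delta}{1-\delta}\le2\delta.\tag{10}$$

Let $q$ be the index of the first call of worker $j$ that reads the last sign of $\omega_j^m$. By Lemma 2.2, this call ends by time $T$. The event $q\ge r$ is independent of $\tau_{j,r}$, so

$$\mu\,\mathbb Eq=\mathbb E\sum_{r\le q}\tau_{j,r}\le\mathbb ET\le mM_\ell\le mP\ell\mu.$$

With $R:=4mP\ell$, it follows that $\Pr(q>R)\le1/4$.

Call $q$ addresses $(i_1,\dots,i_{m-1})$. Therefore, if $j$ is not fresh at level $e+1$, one of its first $q$ calls has $X_e=1$. By (10), the expected number of levels at which $j$ is not fresh is at most $2\delta R+m/4$. This is at most $m/2$, because $P\le2^{\ell-1}$ and $\ell\ge2$ imply $32P\ell\le16^\ell$. ∎

THEOREM 2.5. *In the model of Section 1, for every $n\ge1$ and every law of $\tau$,*

$$T_{\rm async}=\Omega(LM_\ell/\ell)\qquad\text{and}\qquad T_{\rm sync}=\Omega(LM_1).$$

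*Proof.* Note that $\rho^{-2}\le9P^2\,256^h$.

First suppose that $L\ge134\ell$. Take $h=8\ell$ and $m=\lfloor L/(134\ell)\rfloor$. Then

$$\rho^{2m}\ge2^{-67\ell m}\ge\epsilon^{1/2}>\epsilon N^2.$$

Either $\mathbb ET>mM_\ell$, or Lemmas 2.3 and 2.4 give

$$\mathbb ET\ge\frac{M_\ell}{2P}\,(P-1)\,\frac m2\ge\frac{mM_\ell}8.$$

This proves the first bound in this case.

Next, for arbitrary $L$, take $m=1$ and $h=\lceil L/40\rceil$. Since $\epsilon N^4\le\epsilon^{1/5}/4096$ and $256^h<256\,\epsilon^{-1/5}$, we again have $\rho^2>\epsilon N^2$. Lemma 2.3 gives $\mathbb ET\ge M_k/4$ with $k\ge L/320$. As $M_\ell\le\lceil\ell/k\rceil M_k$, this proves the first bound when $L<134\ell$.

On these same instances, (R2) shows that worker 1 needs at least $k$ calls with probability at least $1/2$, whatever the durations are. A synchronous algorithm therefore has $\mathbb ET\ge kM_1/2$. ∎

## 3. A Synchronous Algorithm

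To bound the gain from asynchrony, we need a synchronous algorithm whose number of rounds is linear in $L$ and nearly independent of $N$. A general cutting-plane method for (2) works in dimension $n(N-1)$, so its bound is linear in $N$. The algorithm of Dong et al. [3] needs a nearly linear total number of solves, but it selects them one at a time. We instead nest two shallow-cut methods [6] and keep their localization sets from stage to stage.

In this section and the next, the vectors sent to the scenarios need not sum to zero. A synchronous algorithm can simulate such a round with two rounds. It splits the scenarios into two nonempty groups and lets each group in turn cancel the sum of the other.

### 3.1. Algorithmic Steps

Let $\mathcal K\subset\mathbb R^n$ be a convex body with centroid $o$ and covariance matrix $\Sigma$. Its *probes* are $o$ and the $2n$ points $o\pm\frac1{10}\Sigma^{1/2}e_i$. We use two published facts, in which $\mathbb B$ is the Euclidean unit ball.

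* We have $o+\Sigma^{1/2}\mathbb B\subseteq\mathcal K\subseteq o+(n+1)\Sigma^{1/2}\mathbb B$ [10, Theorem 4.1].
* A halfspace that contains a point of $o+t\Sigma^{1/2}\mathbb B$ contains at least a fraction $1/e-t$ of the volume of $\mathcal K$. This form of Grünbaum's inequality is [3, Corollary 2.16].

Put $p:=20n^{3/2}$. By the first fact, the probes lie in $\mathcal K$, and their convex hull contains $\mathcal K$ when dilated by $p$ about $o$. For convex $g$, it follows that

$$g\le g(o)+a\text{ at all probes}\quad\Longrightarrow\quad g\ge g(o)-pa\text{ on }\mathcal K.\tag{11}$$

Indeed, for $x\in\mathcal K$, the point $x':=o-(x-o)/p$ lies in the convex hull of the probes, and $o=(x+px')/(1+p)$. If $g$ is affine, symmetry of the probes gives $|g-g(o)|\le pa$ on $\mathcal K$.

Suppose that, at any $v\in\mathcal K$, we can obtain an affine function $a_v\le g$ with $a_v(v)\ge g(v)-\gamma$. The routine $\mathrm{Localize}(g,\mathcal K,\gamma)$ repeats the following step.

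> Obtain $a_v$ at every probe of the current body, and set $u:=\min_va_v(v)+2\gamma$. If some probe has $a_v(v)>u$, intersect the body with $\{a_v\le u\}$. Otherwise, return the body.

Define $\phi_j(\lambda,x):=D_j(\lambda)+\lambda^Tx$. A solve at $\lambda$ gives an exact affine minorant of $-\phi_j(\cdot,x)$.

**Algorithm 1** (synchronous)

1. Set $X$ and all $\Lambda_j$ equal to $[-1,1]^n$, and set $\Gamma:=4n$.
2. While $\Gamma>\epsilon$, perform the following stage.
   * (a) Set $\gamma:=\Gamma/(24p^4N^2)$ and $F(x):=\frac1N\sum_j\max_{\lambda\in\Lambda_j}\phi_j(\lambda,x)$.
   * (b) Compute $X':=\mathrm{Localize}(F,X,\gamma)$. To obtain $a_v$, run $\mathrm{Localize}(-\phi_j(\cdot,v),\Lambda_j,\gamma/(4p))$ for all $j$ in parallel. Take a probe $\lambda_j$ of each returned body, and use $a_v:=\frac1N\sum_j\phi_j(\lambda_j,\cdot)$.
   * (c) With $o$ the centroid of $X'$, compute $\Lambda_j':=\mathrm{Localize}(-\phi_j(\cdot,o),\Lambda_j,4pN\gamma)$ for all $j$ in parallel.
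   * (d) Replace $X$, $\Lambda_j$, and $\Gamma$ by $X'$, $\Lambda_j'$, and $\Gamma/(pN)$.
3. Recover multipliers from the collected solves, as in the proof of Theorem 3.3.

### 3.2. Convergence Analysis

LEMMA 3.1. *Let $g^*:=\min_{\mathcal K}g$ and $S:=\{x\in\mathcal K:g(x)\le g^*+\gamma\}$. Localize uses $O(n+n\log(\operatorname{vol}\mathcal K/\operatorname{vol}S))$ minorants. It returns a body that contains $S$ and whose probes satisfy $g\le g^*+4p\gamma$. At every removed point, one of the minorants exceeds $g^*$.*

*Proof.* We always have $u\ge g^*+\gamma$. This shows that $S$ is retained and proves the last claim. Each cut removes at least a quarter of the volume, which gives the count.

On return, the values of $g$ at the probes lie in $[u-2\gamma,u+\gamma]$. The returned body contains a minimizer, so (11) gives $g(o)\le g^*+3p\gamma$. Every probe then has $g\le g^*+3(p+1)\gamma\le g^*+4p\gamma$. ∎

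Fix a maximizer $\lambda^*$ of (2) with entries in $[-1,1]$. The optimality conditions give an $x^*\in[-1,1]^n$ such that $\lambda_j^*$ maximizes $\phi_j(\cdot,x^*)$ for every $j$. Put

$$d_j(\lambda,x):=\phi_j(\lambda,x)-\phi_j(\lambda_j^*,x).$$

Then $d_j(\cdot,x^*)\le0$, and $\frac1N\sum_j\phi_j(\lambda_j^*,x)=z_{LD}$ for all $x$.

LEMMA 3.2. *Initially and after every stage, we have $x^*\in X$, $\lambda_j^*\in\Lambda_j$, and*

$$|d_j(\lambda,x)|\le\Gamma\qquad\text{for all }j,\text{ all probes }\lambda\text{ of }\Lambda_j,\text{ and all }x\in X.\tag{12}$$

*Each stage takes $O(n^4\log^2(nN))$ rounds.*

*Proof.* Initially $|d_j(\lambda,x)|\le2\|\lambda-\lambda_j^*\|_1\le4n$. Assume that the claims hold at the start of a stage.

We first count the rounds. For $x\in X$, the function $d_j(\cdot,x)-d_j(\cdot,x^*)$ is affine, and its absolute value is at most $2\Gamma$ at the probes of $\Lambda_j$. By (11), it is at most $5p\Gamma$ on $\Lambda_j$. Hence $d_j\le5p\Gamma$ on $\Lambda_j\times X$, and

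$$z_{LD}=F(x^*)\le F(x)\le z_{LD}+5p\Gamma\qquad(x\in X).$$

By concavity, $d_j(\cdot,x)\ge-\Gamma$ on the convex hull of the probes, which has at least $p^{-n}$ of the volume of $\Lambda_j$.

In every use of Localize, the function is therefore within $6p\Gamma$ of its minimum on a convex set of relative volume at least $p^{-n}$. Contracting that set toward a minimizer gives $\operatorname{vol}S/\operatorname{vol}\mathcal K\ge(pN)^{-O(n)}$. Each use needs $O(n^2\log(nN))$ minorants by Lemma 3.1, and the nesting in step (b) squares this number.

We now verify the invariant. Put $\beta:=4pN\gamma$. By Lemma 3.1, $x^*\in X'$, and $F(v)\le z_{LD}+4p\gamma$ at every probe $v$ of $X'$. The numbers $\max_{\Lambda_j}d_j(\cdot,v)$ are nonnegative and have average $F(v)-z_{LD}$. Consequently,

$$d_j(\lambda,v)\le\beta\qquad\text{for all }\lambda\in\Lambda_j\text{ and all probes }v\text{ of }X'.$$

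Taking $v=o$ shows that step (c) retains $\lambda_j^*$. Every probe $\lambda$ of $\Lambda_j'$ satisfies $d_j(\lambda,o)\ge-4p\beta$. Applying (11) to the affine function $d_j(\lambda,\cdot)$ gives, on $X'$,

$$|d_j(\lambda,\cdot)|\le4p\beta+5p^2\beta\le6p^2\beta=\Gamma/(pN).\qquad∎$$

THEOREM 3.3. *In the model of Section 1, $T_{\rm sync}=O(n^4\log(nN)LM_1)$. Consequently, for every law of $\tau$,*

$$T_{\rm sync}/T_{\rm async}=O\big(n^4\log(nN)\log P\big).$$

*Proof.* There are $O(L/\log(nN))$ stages, and a round has expected length $M_1$. It remains to recover the multipliers.

Let $\underline f_j(x)$ be the maximum of $\phi_j(\lambda,x)$ over the multipliers at which scenario $j$ was solved. By Lemma 3.1, $\frac1N\sum_j\underline f_j\ge z_{LD}$ at every point removed from $X$. By (12), $\frac1N\sum_j\underline f_j\ge z_{LD}-\epsilon$ on the final $X$.

Linear programming duality and concavity now give convex combinations $\tilde\lambda_j$ of the solved multipliers such that $\frac1N\sum_j\phi_j(\tilde\lambda_j,x)\ge z_{LD}-\epsilon$ on $[-1,1]^n$. With $\bar\lambda:=\frac1N\sum_j\tilde\lambda_j$, this reads

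$$\frac1N\sum_jD_j(\tilde\lambda_j)-\|\bar\lambda\|_1\ge z_{LD}-\epsilon.$$

Each $D_j$ is 1-Lipschitz in the $\ell_1$-norm, so $(\tilde\lambda_j-\bar\lambda)_j$ is $\epsilon$-optimal. The bound on the ratio follows from Theorem 2.5 and $M_\ell\ge M_1$. ∎

## 4. An Optimal Asynchronous Algorithm for One First-Stage Variable

We now show that Theorem 2.5 is tight when $n=1$. In this case, (2) is a separable resource allocation problem, which can be solved by selection in sorted lists [4]. We use such a scheme, but let the master advance as soon as the total uncertainty is small, even if some workers lag far behind.

### 4.1. Algorithmic Steps

For $v\in[-2,2]$, define

$$\lambda_j(v):=\arg\max_{|\lambda|\le1}\{D_j(\lambda)-\epsilon\lambda^2/2+v\lambda\},\qquad H(v):=\frac1N\sum_j\lambda_j(v).$$

These functions are continuous and nondecreasing, with $\lambda_j(\pm2)=\pm1$. A solve at $\lambda\in[-1,1]$ that returns $x$ reveals the point $(x+\epsilon\lambda,\lambda)$ of the graph of $\lambda_j(\cdot)$.

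Among the known points $(v',\lambda)$ of that graph, including its two endpoints, let $\lambda_j^-(v)$ be the largest $\lambda$ with $v'\le v$. Let $\lambda_j^+(v)$ be the smallest $\lambda$ with $v'\ge v$. Their averages satisfy $H^-\le H\le H^+$.

**Algorithm 2** (asynchronous)

*Master.* Set $I_0:=[-2,2]$ and $b^*:=\lceil L\rceil+3$. For $b=0,\dots,b^*-1$:

1. Post the interval $I_b$ as task $b$ for all workers.
2. Wait until $H^+-H^-\le2^{-b-1}$ on $I_b$.
3. Let $I_{b+1}$ be the closure of $\{v\in I_b:H^-(v)\le0\le H^+(v)\}$.

Finally, choose $v$ in the last of these sets before closure. Return numbers $\hat\lambda_j\in[\lambda_j^-(v),\lambda_j^+(v)]$ with sum zero.

*Worker $\pi$.* Process the posted tasks in order. In task $b$, form the bracket $[\lambda_j^-(\min I_b),\lambda_j^+(\max I_b)]$ for each $j\in J_\pi$, using the results of the earlier tasks. Use 15 calls to solve at the points that divide each bracket into 16 equal parts.

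### 4.2. Convergence Analysis

Let $u_{j,b}$ be the length of the bracket in task $b$, and put $U_{\pi,b}:=\frac1N\sum_{j\in J_\pi}u_{j,b}$.

LEMMA 4.1. *We have $\sum_\pi U_{\pi,b}\le\frac83\,2^{-b}$. The workers that have finished task $b$ contribute at most $2^{-b}/6$ to $H^+-H^-$ on $I_b$. The output is $\epsilon$-optimal.*

*Proof.* By induction, $I_b$ is an interval that contains a zero of $H$, and $|H|\le2^{-b}$ on it. After task $b$, we have $\lambda_j^+-\lambda_j^-\le u_{j,b}/16$ on $I_b$. Therefore

$$u_{j,b+1}\le\lambda_j(\max I_{b+1})-\lambda_j(\min I_{b+1})+u_{j,b}/8.$$

Averaging gives $\sum_\pi U_{\pi,b+1}\le2^{-b}+\frac18\sum_\pi U_{\pi,b}$. Since $\sum_\pi U_{\pi,0}=2$, the first two claims follow. In particular, every wait ends.

The average of $|\hat\lambda_j-\lambda_j(v)|$ is at most $2^{-b^*}\le\epsilon/8$. The objective that defines $\lambda_j(v)$ is 4-Lipschitz, and its maximum is at least $D_j(\lambda_j^*)-\epsilon/2+v\lambda_j^*$. Both $\hat\lambda$ and $\lambda^*$ sum to zero, so averaging gives $D(\hat\lambda)\ge z_{LD}-\epsilon$. ∎

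To treat an arbitrary distribution, we split each duration into a part with an exponential moment and a rare part. The argument follows the proof of Hoffmann-Jørgensen's inequality [8].

LEMMA 4.2. *Put $A:=4M_\ell$, $\tau':=\tau\mathbf 1[\tau\le A]$, and $\tau'':=\tau-\tau'$. Then*

$$\mathbb E\exp\Big(\frac{\tau'\ln P}{2A}\Big)\le2\qquad\text{and}\qquad P\,\mathbb E\tau''\le\frac{4M_\ell}{3\ell}.$$

*Proof.* Let $S$ and $S'$ be sums of $\ell$ independent copies of $\tau$ and $\tau'$, respectively. Markov's inequality gives $\Pr(S\le A)^P\ge3/4$, and hence

$$\Pr(S>A)\le1/(3P).\tag{13}$$

When the partial sums of $S'$ first exceed $A$, they are at most $2A$, and the remaining terms are independent of the past. By induction, $\Pr(S'>2kA)\le(3P)^{-k}$. Thus

$$\mathbb E\exp\Big(\frac{S'\ln P}{2A}\Big)\le\sum_{k\ge0}P^{k+1}(3P)^{-k}=\frac{3P}2\le2^\ell.$$

Taking the $\ell$th root gives the first claim.

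For the second, $M_\ell$ is at least the expected maximum of $P\ell$ durations. Any $P\ell-1$ of them are all at most $A$ with probability at least $3/4$. Restricting to the event that exactly one duration exceeds $A$ gives $M_\ell\ge\frac34P\ell\,\mathbb E\tau''$. ∎

THEOREM 4.3. *In the model of Section 1 with $n=1$, for every law of $\tau$,*

$$T_{\rm async}=\Theta(LM_\ell/\ell)\qquad\text{and}\qquad T_{\rm sync}=\Theta(LM_1).$$

*In particular, $T_{\rm sync}/T_{\rm async}=\Theta(\ell M_1/M_\ell)=O(\log P)$.*

*Proof.* The lower bounds are those of Theorem 2.5. Running Algorithm 2 synchronously takes at most $30b^*$ rounds, which bounds $T_{\rm sync}$.

In the asynchronous run, let $T_b$ be the time at which $I_b$ is determined, so the algorithm stops at $T_{b^*}$. Write the duration of task $b$ on worker $\pi$ as $\sigma_{\pi,b}=\sigma'_{\pi,b}+\sigma''_{\pi,b}$, by splitting each of its 15 calls as in Lemma 4.2. With $\theta:=\ln P/(30A)$, that lemma and Jensen's inequality give $\mathbb Ee^{\theta\sigma'_{\pi,b}}\le2$. Define

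$$T_b':=T_b-\sum_\pi\sum_{a<b}\sigma''_{\pi,a},\qquad Z_b:=\mathbb Ee^{\theta T_b'}.$$

Suppose that $T_b\le t<T_{b+1}$. By Lemma 4.1, the workers that have not finished task $b$ contribute more than $2^{-b}/3$ to $H^+-H^-$ at some point of $I_b$.

For such a worker $\pi$, let $a\le b$ be the last task that it started as soon as the task was posted. It has been busy ever since, so $T_a+\sum_{i=a}^b\sigma_{\pi,i}>t$. It has finished all tasks before $a$, and $I_b\subseteq I_a$, so its contribution is at most $U_{\pi,a}$. Letting $t$ increase to $T_{b+1}$, we obtain

$$\sum_{a\le b}\sum_\pi U_{\pi,a}\,\mathbf 1\Big[T_a+\sum_{i=a}^b\sigma_{\pi,i}\ge T_{b+1}\Big]\ge\frac{2^{-b}}3\qquad\text{if }T_{b+1}>T_b.$$

The event in brackets implies $T_a'+\sum_{i=a}^b\sigma'_{\pi,i}\ge T_{b+1}'$. If instead $T_{b+1}=T_b$, then $T_{b+1}'\le T_b'$. In both cases,

$$e^{\theta T_{b+1}'}\le e^{\theta T_b'}+3\cdot2^b\sum_{a\le b}\sum_\pi U_{\pi,a}\,e^{\theta T_a'}\prod_{i=a}^be^{\theta\sigma'_{\pi,i}}.$$

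The variables $T_a'$ and $U_{\pi,a}$ depend only on durations in tasks before $a$, so they are independent of the product. Taking expectations and using Lemma 4.1 gives

$$Z_{b+1}\le Z_b+16\sum_{a\le b}4^{b-a}Z_a.$$

Since $Z_0=1$, induction gives $Z_b\le32^b$. By Jensen's inequality and Lemma 4.2,

$$\mathbb ET_{b^*}\le\frac{b^*\ln32}\theta+15b^*P\,\mathbb E\tau''=O(LM_\ell/\ell).\qquad∎$$

### 4.3. Scalability

We now fix the law of $\tau$ and increase the number of workers. Constants in this subsection may depend on that law. Complete removal of the imbalance would mean that $T_{\rm async}/L$, the time per bit of accuracy, stays bounded.

COROLLARY 4.4. *For each $P\ge2$, choose $n$, $N$, and $\epsilon$ as in Section 1. If $T_{\rm async}/L$ is bounded in $P$, then $\mathbb Ee^{\theta\tau}<\infty$ for some $\theta>0$. For $n=1$, the converse also holds.*

*Proof.* By Theorem 2.5, boundedness implies $M_\ell\le C\ell$ for some $C$ and all $P$. Then (13) gives $\Pr(\tau>4C\ell)\le1/(3P)$ for all $P$, which is an exponential tail bound. Conversely, a finite exponential moment gives

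$$\theta M_\ell\le\ln P+\ell\ln\mathbb Ee^{\theta\tau}=O(\ell),$$

and Theorem 4.3 applies. ∎

For the Pareto law $\Pr(\tau>t)=t^{-\alpha}$, with $t\ge1$ and $\alpha>1$, we have $M_\ell=\Theta(a)$, where $a:=(P\ell)^{1/\alpha}$. The longest of the $P\ell$ calls gives the lower estimate. For the upper estimate, divide the calls into three classes.

* Calls of length at most $a/\ell$ contribute at most $a$ per worker.
* Calls longer than $a$ have total expected length $O(a)$.
* Some worker has $k$ or more of the remaining calls with probability at most $P(\ell^\alpha/P)^k$. These calls therefore add $O(a)$ to the expected maximum.

Table 1 collects the resulting orders.

Table 1: Optimal time per bit of accuracy for $n=1$, up to constant factors. The two time columns are lower bounds for every $n$.

| Law of $\tau$ | $T_{\rm sync}/L$ | $T_{\rm async}/L$ | Gain |
|---|---|---|---|
| Bounded | $1$ | $1$ | $1$ |
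| Exponential | $\log P$ | $1$ | $\log P$ |
| Pareto, $\alpha>1$ | $P^{1/\alpha}$ | $P^{1/\alpha}/(\log P)^{1-1/\alpha}$ | $(\log P)^{1-1/\alpha}$ |

## 5. Summary and Directions of Future Work

Under static allocation and independent, identically distributed solution times, load imbalance need not average out over a long run of dual decomposition. On our instances, every algorithm that guarantees its accuracy must wait for slow workers once per $O(\log P)$ bits. With one first-stage variable, this determines the optimal expected time for every distribution with finite mean. With any fixed number of first-stage variables, it limits the gain from asynchrony to a factor polylogarithmic in $N$.

Three questions remain open. First, our bounds do not match for $n\ge2$, and we have not optimized the factor $n^4$. Second, the lower bound concerns algorithms that are correct with probability one. An algorithm that may fail can abandon a run during a rare long solve, so its complexity should involve quantiles instead of $M_\ell$. Third, the model does not allow a solve to be interrupted or a scenario to be solved by several workers at once. Under heavy-tailed solution times, Corollary 4.4 shows that changes to the master problem, the queue size, or the trial-point policy cannot keep the time per bit bounded. Restarts and duplicated solves are therefore natural additions to the method of [11].

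## References

[1] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Advances in Neural Information Processing Systems 32, 2019.

[2] C. C. Carøe and R. Schultz, *Dual decomposition in stochastic integer programming*, Operations Research Letters, 24 (1999), pp. 37–45.

[3] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[4] G. N. Frederickson and D. B. Johnson, *The complexity of selection and ranking in X+Y and matrices with sorted columns*, Journal of Computer and System Sciences, 24 (1982), pp. 197–208.

[5] C. P. Gomes, B. Selman, N. Crato, and H. Kautz, *Heavy-tailed phenomena in satisfiability and constraint satisfaction problems*, Journal of Automated Reasoning, 24 (2000), pp. 67–100.

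[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] R. Hannah and W. Yin, *More iterations per second, same quality – why asynchronous algorithms may drastically outperform traditional ones*, arXiv:1708.05136, 2017.

[8] J. Hoffmann-Jørgensen, *Sums of independent Banach space valued random variables*, Studia Mathematica, 52 (1974), pp. 159–186.

[9] F. Iutzeler, J. Malick, and W. de Oliveira, *Asynchronous level bundle methods*, Mathematical Programming, 184 (2020), pp. 319–348.

[10] R. Kannan, L. Lovász, and M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete & Computational Geometry, 13 (1995), pp. 541–559.

[11] K. Kim, C. G. Petra, and V. M. Zavala, *An asynchronous bundle-trust-region method for dual decomposition of stochastic mixed-integer programming*, SIAM Journal on Optimization, 29 (2019), pp. 318–342.

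[12] J. Linderoth and S. Wright, *Decomposition algorithms for stochastic programming on a computational grid*, Computational Optimization and Applications, 24 (2003), pp. 207–250.

[13] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, Journal of Complexity, 10 (1994), pp. 451–463.

[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM Journal on Computing, 22 (1993), pp. 211–219.

[16] A. Tyurin and P. Richtárik, *Optimal time complexities of parallel stochastic optimization methods under a fixed computation model*, in Advances in Neural Information Processing Systems 36, 2023.

[17] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, in Advances in Neural Information Processing Systems 31, 2018.
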